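# When Wasserstein Training Traps a Causal Generator: A Graph Criterion and a Sharp Threshold on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalGAN learns binary labels by training a generator, wired according to a causal graph, against a Wasserstein critic. We ask whether this loss can be descended to zero when the graph is correct. We show that the $\ell_1$ Wasserstein loss has no spurious local minimum, for all data and all scalings of the labels, if and only if every unshielded triple of the graph is a collider. We then consider unscaled labels on a $b$-ary tree with edge correlation $\rho$, where we find a phase transition at $\rho=b^{-3/4}$. Below it, every generator can be moved to the truth through losses that are polynomial in its own loss, whatever the size of the tree. At and above it, there are local minima of loss at most one that reverse causal effects and lie behind diverging barriers. For the Euclidean critic, the corresponding transition is at $\rho=b^{-5/8}$. Both values lie strictly between the uniqueness and reconstruction thresholds of the tree.

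## 1 Introduction

A causal implicit generative model computes each variable from its causal parents and private noise. Kocaoglu, Snyder, Dimakis and Vishwanath [1] use such a model, the *Causal Controller*, to produce the binary labels of an image. Because the labels are discrete, they train it with a Wasserstein loss [2, 3] in place of the Jensen–Shannon loss. They expect training to converge whenever the graph can represent the data. The global minimum is then correct, but this does not tell us whether training can reach it.

Consider a line of $d$ labels in which the first is a fair coin and each of the others copies its parent. Suppose the controller negates its input at the middle label, and negates it again at the next one. Two causal effects now have the wrong sign. Yet one bit flip repairs every sample, so the loss is at most $1$. To correct either sign, training must pass through a controller in which that effect is zero. At that moment the two halves of the line are independent, and the $\ell_1$ loss is of order $d$.

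This example uses a particular graph and deterministic mechanisms. We ask which graphs allow such a trap, and how strong the mechanisms must be to make it deep. On a tree with $b$ children per node, there are two classical candidates for the critical correlation. A change at the root propagates indefinitely when $\rho>1/b$, and the root can be inferred from the leaves when $\rho>b^{-1/2}$. Neither is the answer.

**Theorem 1 (Informal).** *Let binary labels be broadcast down a $b$-ary tree with correlation $\rho$, and let the critic be Lipschitz in the $\ell_p$ norm. The barrier between the true controller and one that complements a single label, the root, stays bounded as the tree grows if and only if*
$$\rho<b^{-\frac12-\frac1{4p}}.$$
*Below this value, all controllers with bounded total error on the edges have bounded barriers. For $p=1$, this includes all controllers with bounded loss.*

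We make the following contributions:

- We characterize the graphs on which the weighted $\ell_1$ Wasserstein loss never has a spurious local minimum.
- We locate the threshold on trees, including the critical case. Between this threshold and $b^{-1/2}$, we find the exact order of the barrier.
- We show that the same threshold decides whether errors in edge marginals control the joint Wasserstein distance independently of the number of labels.

## 2 Related Work

In [4], the authors study Wasserstein projection onto independence models as a nonconvex algebraic problem. In [5], minimum Wasserstein distance is used to fit directed graphical models. In [6], the authors find bad basins of the Jensen–Shannon loss as a function of the locations of the generated samples. We vary the mechanisms of a correctly specified network instead. We are not aware of an earlier graph criterion or barrier threshold for this problem.

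Subadditivity inequalities bound the distance between two Bayesian networks by distances between their local marginals [7, 8]. The closest result to our upper bound is in [8], which treats Wasserstein distance on finite spaces. Its constant is proportional to the diameter, here $d^{1/p}$. On trees, the usual top-down coupling removes the dependence on $d$ when $\rho<1/b$. We find the exact range in which it can be removed.

The reconstruction threshold $b\rho^2=1$ is classical; see [9]. In [10], it is shown to govern the concentration of Lipschitz functions as well. Our upper bound combines three known ideas: information decay below this threshold [9], concentration through sums over descendants [10], and the fact that external fields cannot increase influence along a tree [11]. We prove the versions we need. The value $b^{-3/4}$ also occurs for a different quantity, the fourth-order susceptibility of the Ising model on a Cayley tree [12].

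## 3 Background

### 3.1 Causal Controllers

Let $D$ be a directed acyclic graph on binary labels $L_1,\dots,L_d$, numbered in topological order. We identify a controller with its distribution, which ranges over the compact set
$$\mathcal M(D)=\Big\{Q:\ Q(l)=\prod_i q_i(l_i\mid l_{Pa_i})\Big\}.$$
The data distribution $P$ always belongs to $\mathcal M(D)$. For an edge $e=(u,v)$, let $Q_e$ be the marginal of $(L_u,L_v)$, and let $\xi_e(Q)=\mathrm{Cov}_Q(L_u,L_v)$.

An *unshielded triple* is a path $i-j-k$ whose endpoints are not adjacent. It is a *collider* if $i\to j\leftarrow k$.

As in the theory of [1], each mechanism receives binary parents. If unrounded values are passed on, a label near $0$ can carry extra information in its offset, and the rounded labels need not respect the graph. We do not treat such networks.

### 3.2 The Wasserstein Loss

Fix $p\in[1,\infty)$, put $\alpha=1/p$, and write $|x-y|$ for Hamming distance. The loss is
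$$W(Q,P)=\min \mathbb E\|X-Y\|_p=\min\mathbb E|X-Y|^\alpha,$$
where the minimum is over couplings of $X\sim Q$ and $Y\sim P$. The Euclidean critic of [3] corresponds to $p=2$.

Call $\varphi$ a *critic* if $|\varphi(x)-\varphi(y)|\le|x-y|^\alpha$ for all $x,y$. For a signed measure $\nu$ of total mass zero, let $\|\nu\|$ be the supremum of $\nu(\varphi)$ over critics. Kantorovich duality gives $W(Q,P)=\|Q-P\|$.

## 4 Traps and Barriers

**Definition 1.** The *barrier* $B(Q)$ is the infimum, over continuous paths from $Q$ to $P$ in $\mathcal M(D)$, of the largest loss on the path. A *trap* is a local minimizer $Q$ of the loss on $\mathcal M(D)$ with $B(Q)>W(Q,P)$.

These notions concern distributions, so no continuous reparametrization of the mechanisms can lower a barrier. They do depend on the loss. The following standard consequence of data processing applies in particular to Jensen–Shannon divergence.

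**Proposition 1.** *Let $P$ be strictly positive and let $f:[0,\infty)\to\mathbb R$ be strictly convex. For every graph $D$, the only local minimizer of the divergence $D_f(\cdot\|P)$ on $\mathcal M(D)$ is $P$.*

*Proof.* Let $Q\neq P$. Let $Q^j$ use the first $j$ mechanisms of $Q$ and the remaining mechanisms of $P$. Choose $j$ with $Q^j=Q\ne Q^{j-1}$. The segment between these two distributions lies in $\mathcal M(D)$, and its marginal on the first $j-1$ labels is constant. By data processing, the divergence on the segment is smallest at $Q^{j-1}$. By strict convexity, it decreases strictly as we leave $Q$. ∎

All our traps come from the next lemma, which holds for any continuous loss.

**Lemma 1.** *Fix signs $\epsilon_e$ on a set $J$ of edges, and let*
$$\mathcal R=\{Q\in\mathcal M(D):\epsilon_e\xi_e(Q)\ge0\text{ for all }e\in J\}.$$
*Suppose that $P\notin\mathcal R$, and that the loss is at least $\tau$ whenever $\xi_e=0$ for some $e\in J$. Then $B\ge\tau$ on $\mathcal R$. If some point of $\mathcal R$ has loss less than $\tau$, then every minimizer of the loss on $\mathcal R$ is a trap with $\epsilon_e\xi_e>0$ for all $e\in J$.*

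*Proof.* On any path from $\mathcal R$ to $P$, some $\xi_e$ with $e\in J$ vanishes. This gives the first claim. The loss attains its minimum on the compact set $\mathcal R$. If this minimum is less than $\tau$, all the constraints are strict there, so it is a local minimum on $\mathcal M(D)$. ∎

## 5 Theoretical Guarantees for General Graphs

In this section only, we take $p=1$ and allow the labels to be rescaled. The transport cost is $\sum_i w_i|x_i-y_i|$, with weights $w_i>0$.

**Theorem 2.** *The following are equivalent:*

1. *Every unshielded triple of $D$ is a collider.*
2. *For all weights and all $P\in\mathcal M(D)$, the only local minimizer of the loss is $P$.*
3. *For all weights and all strictly positive $P\in\mathcal M(D)$, there is no trap.*

*Proof.* See Section 8.1. ∎

Of the three small graphs compared in [1], the collider and the complete graph satisfy the criterion, and the line does not.

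## 6 A Sharp Threshold on Trees

We return to unscaled labels and general $p$. Fix $b\ge2$ and $\rho\in(0,1)$. Let $T_h$ be the complete $b$-ary tree of height $h\ge1$, directed away from the root, and let $d$ be its number of nodes. Under $P$, the root is a fair coin and each child equals its parent with probability $(1+\rho)/2$.

For an edge $e=(u,v)$ with $\xi_e(Q)\neq0$, we have
$$Q(L_v=1\mid \mathrm{do}(L_u=1))-Q(L_v=1\mid \mathrm{do}(L_u=0))=\xi_e(Q)/\mathrm{Var}_Q(L_u).$$
A negative covariance therefore means a reversed causal effect. Define
$$\rho_*=b^{-\frac12-\frac\alpha4},\qquad \Delta(Q)=\sum_e \mathrm{TV}(Q_e,P_e).$$
Let $Q^\circ$ be the law obtained from $P$ by complementing the root label. It belongs to $\mathcal M(T_h)$ and satisfies $W(Q^\circ,P)\le1$ and $\Delta(Q^\circ)=b\rho$.

**Theorem 3 (Formal version of Theorem 1).** *The following hold with positive constants $c,C,\gamma,\delta$ that depend only on $b,\rho,p$.*

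*(a) If $\rho<\rho_*$, then for all $h$ and all $Q\in\mathcal M(T_h)$,*
$$B(Q)\le C\,\Delta(Q)\,(1+\Delta(Q))^{5/2}.$$
*For $p=1$, the same bound holds with $W(Q,P)$ in place of $\Delta(Q)$.*

*(b) If $\rho\ge\rho_*$ and $h$ is large, there is a trap of loss at most $1$ that reverses the effect of the root on each of its children. Its barrier and $B(Q^\circ)$ are at least $ch^{\alpha}$ when $\rho=\rho_*$, and at least $cd^\gamma$ when $\rho>\rho_*$.*

*(c) If $\rho_*<\rho<b^{-1/2}$, then $B(Q^\circ)=\Theta\big(d^{\,2\log_b(\rho/\rho_*)}\big)$.*

*(d) If $\rho>\rho_*$ and $h$ is large, there are at least $2^{d^\delta}$ traps with distinct patterns of reversed effects.*

*Proof.* See Sections 8.2–8.4. ∎

The intuition for the exponent is as follows. Below the reconstruction threshold, the number of ones $n$ generations under a node fluctuates on the scale $b^{n/2}$. For two siblings, these counts have correlation of order $(b\rho^2)^n$. Cutting an edge destroys this correlation. To restore it, we must move a fraction $(b\rho^2)^n$ of the mass across $b^{n/2}$ labels, at cost
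$$(b\rho^2)^n\,b^{\alpha n/2}=(\rho/\rho_*)^{2n}.$$
Part (a) shows that no critic can produce a divergence earlier, even when $Q$ has biased or deterministic mechanisms.

**Corollary 1.** *There is a finite-valued function $F$ with $W(Q,P)\le F(\Delta(Q))$ for all $h$ and all $Q\in\mathcal M(T_h)$ if and only if $\rho<\rho_*$.*

*Proof.* Below the threshold, use (a) and $W\le B$. Otherwise, set the correlation of one root edge to zero. Then $\Delta=\rho/2$, while $W\to\infty$ by Lemma 2 in the Appendix. ∎

**Remark.** On trees, the local critics of [8] remove all these traps. Under the linear interpolation of edge marginals in Section 8.4, the loss $\sum_eW(Q_e,P_e)$ decreases linearly to zero for every $\rho$.

## 7 Conclusion

A correct causal graph does not ensure that a Wasserstein loss can be descended to the correct causal model. We identified the graphs that do ensure it for weighted $\ell_1$ costs, and the correlation at which barriers on trees become unbounded. The results concern the population loss with an optimal critic, and do not say how often a given initialization leads to a trap. Below the threshold we bound barriers but do not exclude shallow traps. For $p>1$, we leave open whether $\Delta$ can be replaced by the loss in Theorem 3(a).

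## 8 Appendix

### 8.1 Proof of Theorem 2

**1 implies 2.** We use induction on $d$, noting that condition 1 passes to induced subgraphs. The case of one label is immediate. If $D$ is disconnected, then $\mathcal M(D)$ is the product of the models of its components, and the loss is the sum of their losses. The induction hypothesis applies to each component.

Suppose $D$ is connected. We first show that some node has all other nodes as parents; compare [13]. There is no unshielded chain, so every descendant of a node is its child. There is no unshielded fork, so any two children of a node are adjacent. Each node can therefore reach exactly one sink. Adjacent nodes reach the same sink, so there is only one sink $t$, and every other node is its parent. Consequently, $Q\in\mathcal M(D)$ if and only if the marginal $Q_{-t}$ belongs to $\mathcal M(D-t)$.

For $R\in\mathcal M(D-t)$, let $\Pi(R)$ be the set of laws of $(X,Y)$ with $X_{-t}\sim R$, $Y\sim P$, and expected cost at most $W(R,P_{-t})$. This set is nonempty: couple $R$ and $P_{-t}$ optimally, draw $Y_t$ from its conditional law given $Y_{-t}$, and put $X_t=Y_t$. Marginalization cannot increase $W$, so
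$$\min\{W(Q,P):Q_{-t}=R\}=W(R,P_{-t}).\tag{1}$$

Let $Q$ be a local minimizer and put $R=Q_{-t}$. Problem (1) is convex, so $Q$ solves it. An optimal coupling $\pi$ of $Q$ and $P$ thus lies in $\Pi(R)$. If $R=P_{-t}$, then $Q=P$. Otherwise, induction gives $R_n\to R$ in $\mathcal M(D-t)$ with $W(R_n,P_{-t})<W(R,P_{-t})$.

Hoffman's theorem [14] states that the distance from a point $x$ to a nonempty polyhedron $\{y:My\le v\}$ is at most $C_M\|(Mx-v)_+\|$, where $C_M$ depends only on $M$. The polyhedra $\Pi(R_n)$ share one constraint matrix, and their right-hand sides converge to that of $\Pi(R)$. Hence there are $\pi_n\in\Pi(R_n)$ with $\pi_n\to\pi$. Their first marginals $Q_n\in\mathcal M(D)$ converge to $Q$ and satisfy
$$W(Q_n,P)\le W(R_n,P_{-t})<W(Q,P),$$
which is a contradiction.

**2 implies 3.** This holds because $P$ is not a trap.

**3 implies 1.** Suppose $i-j-k$ is an unshielded chain or fork, and let $e$ be the edge between $i$ and $j$. Define $P\in\mathcal M(D)$ by making $L_i=L_j=L_k$ a fair coin and all other labels zero.

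Suppose $Q\in\mathcal M(D)$ and $Q_{-j}=P_{-j}$. The labels outside the triple are constant, so $Q$ factorizes on the induced graph of the triple. Thus $L_i$ and $L_k$ are independent given $L_j$. Since they are equal, $L_i$ is a function of $L_j$. Since $L_i$ is a fair coin, it follows that $\xi_e(Q)=\pm1/4$.

By compactness, the unweighted loss $W(Q_{-j},P_{-j})$ therefore has a positive minimum $\tau$ on $\{Q\in\mathcal M(D):\xi_e(Q)=0\}$. Give label $j$ weight $\tau/2$ and every other label weight $1$. The loss is then at least $\tau$ whenever $\xi_e=0$. Complementing $L_j$ in $P$ gives a controller with $\xi_e<0$ and loss at most $\tau/2$.

Now perturb the mechanisms of $P$ to make them strictly positive, keeping $\xi_e(P)>0$ and moving $P$ by less than $\tau/4$ in $W$. Every loss changes by less than $\tau/4$, so Lemma 1 gives a trap. ∎

### 8.2 The Cost of Cutting an Edge

Put
$$G_n=\sum_{j=0}^n(b\rho^2)^j,\qquad \tau_n=\frac{\rho^2}{48}\Big(\frac{\rho}{\rho_*}\Big)^{2n}G_n^{\alpha/2-1}.$$

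**Lemma 2.** *Let $Q\in\mathcal M(T_h)$ have $\xi_e(Q)=0$, where $e=(u,v)$ and the subtree of $v$ has height $H$. Then*
$$W(Q,P)\ge\max\Big\{\tau_H,\ (H+1)^{\alpha-1}\sum_{n=0}^H\tau_n\Big\}.$$
*In particular, $W(Q,P)\ge c(H+1)^\alpha$ if $\rho=\rho_*$. If $\rho>\rho_*$, then $W(Q,P)\ge c\beta^H$ for some $\beta>1$, and we may take $\beta=(\rho/\rho_*)^2$ when $b\rho^2<1$.*

*Proof.* Write $\sigma_z=2L_z-1$ and choose a sibling $v'$ of $v$. Uncorrelated binary variables are independent. By the Markov property, the subtrees of $v$ and $v'$ are therefore independent under $Q$.

Fix $n\le H$. Let $S$ and $S'$ be the sums of the spins $n$ generations below $v$ and $v'$. Under $P$, spins at distance $j$ have correlation $\rho^j$. Hence
$$\mu:=\mathbb E_P[\sigma_vS]=(b\rho)^n,\qquad s^2:=2\,\mathbb E_PS^2\le2b^nG_n.$$

Any four nodes of a tree, with repetitions allowed, can be paired by two edge-disjoint paths. The products of spins across distinct edges are independent under $P$. A four-spin expectation thus equals one of its three products of pair correlations, and is at most their sum. This is the tree case of Lebowitz's inequality [15]. Summing over the nodes in $S$ gives
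$$\mathbb E_P[\sigma_vS^3]\le3\mu\,\mathbb E_PS^2=\tfrac32\mu s^2.$$

Let $f$ clip a real number to $[-1,1]$, and put $\Phi=f(S/s)$ and $\Phi'=f(S'/s)$. The function $f(x)-x+x^3/3$ is nondecreasing. Also, $S$ is stochastically larger given $\sigma_v=1$ than given $\sigma_v=-1$. Therefore
$$\theta:=\mathbb E_P[\sigma_v\Phi]\ge\frac\mu s-\frac{\mathbb E_P[\sigma_vS^3]}{3s^3}\ge\frac{\mu}{2s}.$$
Symmetry and the Markov property give $\mathbb E_P\Phi=0$ and $\mathbb E_P[\Phi\Phi']=\rho^2\theta^2$.

Take an optimal coupling $(X,Y)$ of $Q$ and $P$. Let $k_n$ count its disagreements among the labels appearing in $S$ or $S'$. Between $X$ and $Y$, each of $\Phi,\Phi'$ changes by at most $2\min(1,k_n/s)\le2(k_n/s)^\alpha$. Independence under $Q$ now gives
$$\rho^2\theta^2\le\big|\mathbb E_P[\Phi\Phi']-\mathbb E_Q[\Phi\Phi']\big|+|\mathbb E_Q\Phi|\le6s^{-\alpha}\,\mathbb Ek_n^\alpha.$$
Thus $\mathbb Ek_n^\alpha\ge\rho^2\mu^2s^{\alpha-2}/24\ge\tau_n$. Different values of $n$ involve disjoint sets of labels, so $|X-Y|\ge\sum_nk_n$. The stated bound follows by keeping only $k_H$, or by concavity of $x^\alpha$.

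If $b\rho^2<1$, then $G_n$ is bounded. Otherwise $G_n\le(n+1)(b\rho^2)^n$, which gives $\tau_n\ge\rho^2b^{\alpha n/2}/(48(n+1))$. The remaining claims follow. ∎

### 8.3 An Inequality for Two Branches

Fix $r$ with $1/b<r<b^{-1/2}$. In this subsection, constants depend only on $b$ and $r$. Let $Q\in\mathcal M(T_h)$ be strictly positive. Then
$$Q(l)=\prod_eQ_e(l_e)\prod_vQ_v(l_v)^{1-\deg v},\tag{2}$$
so $Q$ factorizes away from any choice of root.

For an ordered pair $(v,z)$ of adjacent nodes, put $\lambda_x=Q(L_z=1\mid L_v=x)$ and
$$\kappa_{vz}=\frac{|\lambda_1-\lambda_0|}{\min(\lambda_1+\lambda_0,\ 2-\lambda_1-\lambda_0)}\le1.$$
Call an edge *weak* if $\kappa\le r$ in both directions. An edge with fair marginals and correlation $t$ has $\kappa=|t|$.

A *branch* is a component left after deleting an edge, rooted at its endpoint $u$ of that edge. Every node of a branch has at most $b$ children. Let $A_x$ be the law of the branch given $L_u=x$, and call $a=A_1-A_0$ its *difference measure*.

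**Lemma 3.** *Suppose at most $N$ edges are not weak. Let $a,a'$ be the difference measures of two disjoint branches, and let $n$ be the smaller of their heights. Then*
$$\|a\otimes a'\|\le C(N+1)^{5/2}\sum_{k=0}^n(r/\rho_*)^{2k}.$$

*Proof.* We first work in one branch, under the law $\bar A=(A_0+A_1)/2$. The *level* of a node is the number of weak edges on its path from $u$. Put $K=2(N+1)$.

The subtree of any node $v$ contains at most $Kb^i$ nodes whose level exceeds that of $v$ by exactly $i$. Indeed, each such node lies at most $i$ steps below either $v$ or the lower endpoint of a non-weak edge, and $\sum_{j\le i}b^j\le2b^i$.

Let $\mathcal F_k$ be generated by the labels of level at least $k$. Define
$$M_k=\mathbb E[\sigma_u\mid\mathcal F_k],\qquad Z_k=M_k-M_{k+1}.$$
Then $\sigma_u=\sum_kZ_k$ and $\mathbb E[Z_k\mid\mathcal F_{k+1}]=0$. Also, $Z_k=0$ when $k$ exceeds the height of the branch.

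**Step 1: Information decay.** We claim that
$$\mathbb EZ_k^2\le2K(br^2)^k.\tag{3}$$
For $x,y\ge0$, we have
$$\Big|\sqrt{\lambda_1x^2+(1-\lambda_1)y^2}-\sqrt{\lambda_0x^2+(1-\lambda_0)y^2}\Big|\le\kappa_{vz}|x-y|.\tag{4}$$
To see this, note that the two radicands differ by $|\lambda_1-\lambda_0|\,|x-y|(x+y)$. By concavity, the sum of their roots is at least $(\lambda_1+\lambda_0)x+(2-\lambda_1-\lambda_0)y$.

Let $\nu_x^v$ be the law, given $L_v=x$, of the labels of level at least $k$ in the subtree of $v$. Let
$$H_v=\sum\big(\sqrt{\nu^v_1}-\sqrt{\nu^v_0}\big)^2\le2$$
be their squared Hellinger distance. If $v$ has level less than $k$, then $\nu_x^v$ is a product over its children $z$ of the mixtures $\lambda_x\nu_1^z+(1-\lambda_x)\nu_0^z$. Squared Hellinger distance is subadditive over products, so (4) gives $H_v\le\sum_z\kappa_{vz}^2H_z$.

Iterating until level $k$ is first reached gives $H_u\le2Kb^kr^{2k}$. Claim (3) follows, since
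$$\mathbb EZ_k^2\le\mathbb EM_k^2=\sum\frac{(\nu^u_1-\nu^u_0)^2}{2(\nu^u_1+\nu^u_0)}\le H_u.$$

**Step 2: Conditional concentration.** We claim that every critic satisfies
$$\mathrm{Var}(\varphi\mid\mathcal F_{k+1})\le CK^3b^{\alpha k}.\tag{5}$$
By (2), conditioning changes only the single-node factors on the subtree of levels at most $k$. The conditional law is therefore Markov on this subtree, with unchanged edge odds ratios.

A weak edge has odds ratio in $[R^{-2},R^2]$, where $R=(1+r)/(1-r)$. Two Bernoulli parameters with such an odds ratio differ by at most $(R-1)/(R+1)=r$. We can thus couple the subtree of $v$, for the two values of $L_v$, so that a node $i$ levels below $v$ disagrees with probability at most $r^i$.

Let $\psi$ be $1$-Lipschitz for Hamming distance, and reveal the labels one at a time from the root downward. Revealing a node of level $j$ changes the conditional expectation of $\psi$ by at most
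$$K\sum_{i=0}^{k-j}(br)^i\le CK(br)^{k-j}.$$
Martingale increments are orthogonal, so
$$\mathrm{Var}(\psi\mid\mathcal F_{k+1})\le CK^3\sum_{j=0}^kb^j(br)^{2(k-j)}\le C'K^3b^k=:\ell^2.$$
The last inequality uses $br^2<1$.

For a critic $\varphi$, set $\tilde\varphi(x)=\min_y\{\varphi(y)+\ell^{\alpha-1}|x-y|\}$. This function is $\ell^{\alpha-1}$-Lipschitz. Moreover $0\le\varphi-\tilde\varphi\le\ell^\alpha$, because $m^\alpha-\ell^{\alpha-1}m\le\ell^\alpha$ for all $m\ge0$. The conditional standard deviation of $\varphi$ is therefore at most $2\ell^\alpha$, which proves (5).

**Step 3: Combining the branches.** Use primes for the second branch. Under $\bar A\otimes\bar A'$, a critic of both branches satisfies
$$(a\otimes a')(\varphi)=4\,\mathbb E[\sigma_u\sigma_{u'}\varphi]=4\sum_{k,m}\mathbb E[Z_kZ'_m\varphi].$$
Suppose $k\le m$, and fix the labels of the second branch. Since $\mathbb E[Z_k\mid\mathcal F_{k+1}]=0$, we may subtract $\mathbb E[\varphi\mid\mathcal F_{k+1}]$ from $\varphi$. Cauchy–Schwarz, (3) and (5) then give
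$$|\mathbb E_{\bar A}[Z_k\varphi]|\le CK^2(br^2)^{k/2}b^{\alpha k/2}.$$
Multiply by $|Z'_m|$, average over the second branch, and use (3) again:
$$|\mathbb E[Z_kZ'_m\varphi]|\le CK^{5/2}(br^2)^{(k+m)/2}b^{\alpha k/2}.$$
The sum over $m\ge k$ is at most $CK^{5/2}(b^{1+\alpha/2}r^2)^k=CK^{5/2}(r/\rho_*)^{2k}$. The case $m<k$ is symmetric, and terms with $\min(k,m)>n$ vanish. ∎

### 8.4 Proof of Theorem 3

**Derivatives of the model.** Parametrize the strictly positive part of $\mathcal M(T_h)$ by the means $m_v=Q(L_v=1)$ and the covariances $\xi_e$. We show that Lemma 3 controls every partial derivative. The key point is that no derivative contains a term with exactly one difference measure.

For $e=(u,v)$, we have $Q_e(x,y)=Q_u(x)Q_v(y)+(-1)^{x+y}\xi_e$. In terms of the two branches at $e$, we also have $Q=\sum_{x,y}Q_e(x,y)\,A_x\otimes A'_y$. Hence
$$\frac{\partial Q}{\partial\xi_e}=a\otimes a'.\tag{6}$$

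Now fix $v$. Deleting it leaves at most $b+1$ branches, indexed by $j$. Let $A^j$ be the marginal law of branch $j$, let $a^j$ be its difference measure, and let $\xi_j$ be the covariance on its edge to $v$. None of these depends on $m_v$.

Given $L_v$, the branches are independent. Branch $j$ has law $A^j+g_ja^j$ if $L_v=1$ and $A^j+g'_ja^j$ if $L_v=0$, where
$$g_j=\frac{\xi_j}{m_v},\qquad g_j'=-\frac{\xi_j}{1-m_v}.$$
Both numbers are differences of probabilities, so they lie in $[-1,1]$. For a set $I$ of branches, write $g_I=\prod_{j\in I}g_j$, and similarly $g'_I$. Let $\delta_0,\delta_1$ be the point masses for $L_v$. Expanding the products gives
$$Q=\sum_I\big(m_vg_I\,\delta_1+(1-m_v)g'_I\,\delta_0\big)\otimes\bigotimes_{j\in I}a^j\otimes\bigotimes_{j\notin I}A^j,$$
and therefore
$$\frac{\partial Q}{\partial m_v}=\sum_I(1-|I|)\big(g_I\,\delta_1-g'_I\,\delta_0\big)\otimes\bigotimes_{j\in I}a^j\otimes\bigotimes_{j\notin I}A^j.\tag{7}$$
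The term $I=\emptyset$ has norm at most $1$, and the terms with $|I|=1$ vanish. If $|I|\ge2$, apply Lemma 3 to two branches in $I$ with all other labels fixed. Each remaining factor has total absolute mass at most $2$.

If $r<\rho_*$, the series in Lemma 3 converges. Equations (6) and (7) then give
$$\Big\|\frac{\partial Q}{\partial\xi_e}\Big\|,\ \Big\|\frac{\partial Q}{\partial m_v}\Big\|\le C(N+1)^{5/2}.\tag{8}$$

**Part (a).** Choose $r$ with $\max(\rho,1/b)<r<\rho_*$. By continuity, there is $\eta>0$ such that every edge marginal within total variation distance $\eta$ of $P_e$ is weak.

Let $Q\in\mathcal M(T_h)$, and put $\varepsilon_e=\mathrm{TV}(Q_e,P_e)$ and $\Delta=\Delta(Q)$. For $0\le t<1$, the edge marginals $(1-t)P_e+tQ_e$ are strictly positive and agree at shared nodes. By (2), they define a smooth path $Q^t$ in $\mathcal M(T_h)$ that starts at $P$. Any limit point as $t\to1$ lies in $\mathcal M(T_h)$ and has the edge marginals of $Q$. Hence $Q^t\to Q$.

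At every point of this path, at most $\Delta/\eta$ edges are not weak. For each edge $e=(u,v)$, we have $|\dot m_u|,|\dot m_v|\le\varepsilon_e$. Since $\xi_e=Q^t_e(1,1)-m_um_v$, we also have $|\dot\xi_e|\le3\varepsilon_e$. Thus
$$\sum_v|\dot m_v|+\sum_e|\dot\xi_e|\le5\Delta.$$
Integrating (8) gives $W(Q^t,P)\le C\Delta(1+\Delta)^{5/2}$ for all $t$, which is the claimed barrier bound.

For $p=1$, an optimal coupling gives
$$\Delta\le\sum_{(u,v)}\big(\Pr(X_u\ne Y_u)+\Pr(X_v\ne Y_v)\big)\le(b+1)\,W(Q,P).$$
This proves the second statement.

**Part (b).** Apply Lemma 1 with $J$ the set of root edges and all signs negative. The region $\mathcal R$ contains $Q^\circ$, whose loss is at most $1$. Lemma 2 with $H=h-1$ allows $\tau=ch^\alpha$ when $\rho=\rho_*$, and $\tau=c\beta^{h-1}$ when $\rho>\rho_*$. Both exceed $1$ for large $h$. Since $d=\Theta(b^h)$, the claim follows with $\gamma=\log_b\beta$.

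**Part (c).** The lower bound is that of (b), with $\beta=(\rho/\rho_*)^2$. For the upper bound, move the correlations of the $b$ root edges from $-\rho$ to $\rho$, keeping all means and all other covariances fixed. This is a path from $Q^\circ$ to $P$. With $r=\rho$, every edge is weak along it. By (6) and Lemma 3 with $N=0$, the loss never exceeds
$$C\sum_{k=0}^{h-1}(\rho/\rho_*)^{2k}=O\big((\rho/\rho_*)^{2h}\big).$$

**Part (d).** Choose $\delta_0\in(0,1)$ with $b^{\delta_0}<\beta^{1-\delta_0}$, and put $k=\lfloor\delta_0h\rfloor$. Let $J$ consist of the edges from depth $k$ to depth $k+1$.

For a nonempty set $U$ of nodes at depth $k$, complement the labels of $U$ in $P$. The resulting controller has loss at most $b^k$. Among the edges in $J$, those leaving $U$ have negative covariance and the others have positive covariance. By Lemma 2, a zero covariance in $J$ forces loss at least $c\beta^{h-k-1}$, which exceeds $b^k$ for large $h$.

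Lemma 1 therefore gives a trap for each of these $2^{b^k}-1$ sign patterns. For any $\delta\in(0,\delta_0)$ and large $h$, this number is at least $2^{d^\delta}$. ∎
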